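\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{Worst-Case Loss from Finitely Many Repair Levels in a Compound Poisson Shock Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the maintenance model of Junca and S\'anchez-Silva, a system damaged by Poisson shocks may be repaired to any performance level, and the policy is computed on a uniform grid. This paper determines how much profit can be lost when repairs must end at one of $m$ levels. We study the ratio of optimal to restricted profit for a new system, in the worst case over the shock distribution and the utility. Let $\lambda$ be the shock rate and $\delta$ the discount rate. If a repair of size $\zeta$ costs $K+c\zeta$, the ratio for the uniform grid is exactly $1+\frac{\lambda}{\lambda+\delta}\frac{c}{mK+c}$. In particular, perfect repairs alone then earn at least half of the optimum. For every Lipschitz cost under which the cheapest perfect repair is not affine in its size, the ratio is $1+\Theta(\lambda/(\delta m))$ when $\lambda\geq\delta$. For twice continuously differentiable costs, levels adapted to the data reduce it to $1+O(\lambda/(\delta m^2))$. For $\lambda\geq\delta$ this order cannot be improved under a nondegeneracy condition, which holds for the quadratic cost of the original example.
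\end{abstract}

\section{Introduction}

A structure exposed to earthquakes, storms or accidents loses capacity in sudden steps. Its owner has to decide when to repair it and how much of the damage to remove. Classical cumulative damage models address the first decision, and every intervention is a replacement or \textit{perfect repair}; see, for instance, \cite{Taylor} and \cite{Zuck}. The degree of repair is a decision variable in the age-based model of \cite{SZ}.

Junca and S\'anchez-Silva \cite{JS} optimize both decisions for compound Poisson damage by means of \textit{impulse control}. They characterize the optimal profit by a quasi-variational inequality and compute it with a scheme in which repairs end on a uniform grid. No error estimate is given. The sequel \cite{Junca} adds progressive wear and studies policies with one target level, for a special class of costs.

Since the characterization in \cite{JS} is exact, what remains to be improved is the simplicity of the policy. One would like to know how coarse the grid may be, whether other levels would do better, and how much is gained over perfect repair in the first place.

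The closest results that we know are of two kinds. For general discounted decision processes, Saldi, Linder and Y\"uksel \cite{SLY} bound the additive loss from keeping $m$ values of a scalar action. With discount factor $\beta$ their bound has order $m^{-1}(1-\beta)^{-2}$, and it requires a transition law that is Lipschitz in total variation. They also give a linear system that loses at least a multiple of $m^{-1}(1-\beta)^{-1}$. In deterministic control, Gaubert, McEneaney and Qu \cite{GMQ}, building on Gruber's work on convex bodies, find the rate $m^{-2/d}$ for approximating a smooth semiconvex function of $d$ variables by a maximum of $m$ quadratics. The exponent $2$ below has the same geometric origin.

This paper gives matching upper and lower bounds on the relative loss in the shock model, for a fixed cost function and with no regularity assumption on the shocks. For a new system and $\lambda\geq\delta$, the worst-case ratio of optimal to restricted profit is as follows.
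\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcc}
Cost of a repair $r\to r+\zeta$ & Uniform grid & Best $m$ levels\\ \hline
$K+c\zeta$ & $1+\frac{\lambda}{\lambda+\delta}\frac{c}{mK+c}$ & $1$ if $m\geq4+\frac{4c}{K}$\\
$r+\zeta^2+K$, as in \cite{JS} & $1+\Theta\big(\frac{\lambda}{\delta m}\big)$ & $1+\Theta\big(\frac{\lambda}{\delta m^2}\big)$
\end{tabular}
\end{center}
The first column is a dichotomy for Lipschitz costs that depend only on $\zeta$: each of them behaves like one of the two rows. The exact formula rests on an inequality for affine costs, which says that one optimally maintained system earns no more than a perfectly repaired system together with an unmaintained one. This has the form of the theorem of Bulow and Klemperer \cite{BK}, in which one more bidder is worth more than an optimal auction.

Section 2 sets up the model and section 3 collects the basic lemmas. The uniform grid is analyzed in section 4 and freely chosen levels in section 5. Section 6 applies the results to the cost used in \cite{JS}, and section 7 concludes.

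\section{Impulse Control Model}

We use the model of \cite{JS}, with maximum performance $1$. Shocks arrive at rate $\lambda>0$. Their sizes are independent of the arrival times and of each other, and are distributed as a variable $S$ with law $F$ on $(0,\infty)$. A policy $\nu$ raises the performance $R^\nu$ by amounts $\zeta_i>0$ at stopping times $\tau_i\uparrow\infty$, using only the shocks observed so far and never exceeding level $1$. The system fails for good at the first time $\tau^\nu$ at which $R^\nu\leq0$. From level $r$ the expected profit is
\[
J(r,\nu)=\E_r\Big[\int_0^{\tau^\nu}e^{-\delta s}G(R^\nu_s)\,ds-\sum_{\tau_i<\tau^\nu}e^{-\delta\tau_i}C(r_i,\zeta_i)\Big],
\]
where $\delta>0$ and $r_i$ is the level at which repair $i$ starts. A repair may follow a non-fatal shock at once. Several repairs may be made at one instant, each starting where the previous one ended. These are the conventions expressed by the equation and the numerical scheme of \cite{JS}.

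The \textit{utility} $G$ is continuous, nondecreasing and concave on $[0,1]$, with $G(0)=0<G(1)$. The \textit{cost} $C$ is defined for $r,\zeta\geq0$ with $r+\zeta\leq1$. Throughout, it is nondecreasing and $L$-Lipschitz in each variable, and $K=C(0,0)>0$. We write
\[
\bar C=\max C,\qquad\rho=\frac{\lambda}{\delta},\qquad\beta=\frac{\lambda}{\lambda+\delta},\qquad g=\frac{G}{\lambda+\delta}.
\]
Thus $\rho=\beta/(1-\beta)$ is the expected discounted number of shocks.

\begin{definition}
Let $T\subseteq(0,1]$. A \textit{$T$-policy} is a policy that leaves the system at a level in $T$ at every instant at which it intervenes. Let $V_T(r)$ be the supremum of $J(r,\nu)$ over $T$-policies.
\end{definition}

The optimal profit is $V=V_{(0,1]}$. The profit under perfect repair is $W=V_{\{1\}}$, and the profit without maintenance is $U=V_\emptyset$. Let $T_m=\{1/m,2/m,\dots,1\}$. For fixed $C$, $\lambda$ and $\delta$, we want to find
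\[
\Gamma_m=\sup_{F,G}\frac{V(1)}{V_{T_m}(1)}
\qquad\text{and}\qquad
\Gamma_m^*=\sup_{F,G}\ \inf_{|T|\leq m}\frac{V(1)}{V_T(1)}.
\]
A $T$-policy observes the exact state and times its repairs freely. Lower bounds on these ratios therefore apply however the policy is computed.

\section{Preliminaries}

The four lemmas of this section are proved in the Appendix.

It may be cheaper to make a repair in several steps. For $0\leq r<y\leq1$, define the \textit{effective cost}
\[
D(r,y)=\inf\Big\{\sum_{i=1}^nC(x_{i-1},x_i-x_{i-1}):r=x_0<\dots<x_n=y\Big\},
\]
and put $D(r,r)=0$. Then $K\leq D(r,y)\leq\bar C$ for $r<y$, and $D$ satisfies the triangle inequality. The cheapest perfect repair of size $a\in(0,1]$ costs
\[
f(a)=D(1-a,1).
\]

\begin{lemma}\label{lemD}
On $\{r<y\}$, the function $D$ is nondecreasing in $y$ and $L$-Lipschitz in each variable.
\end{lemma}

For a bounded Borel function $v$ on $(0,1]$, define the \textit{continuation operator}
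\[
\Q v(y)=g(y)+\beta\,\E[v(y-S);\,S<y].
\]
The levels that a $T$-policy can choose at $r$ form the set $T(r)=\{r\}\cup(T\cap(r,1])$. The next lemma is the characterization of \cite{JS}, adapted to $T$-policies.

\begin{lemma}\label{lemB}
Let $T$ be finite or equal to $(0,1]$. Then $V_T$ is bounded, Borel and non-negative, and
\begin{equation}\label{bellman}
V_T(r)=\sup_{y\in T(r)}\{\Q V_T(y)-D(r,y)\}.
\end{equation}
\end{lemma}

In particular $V_T\geq\Q V_T$, with equality at $r=1$. Also
\begin{equation}\label{trivial}
V\leq G(1)/\delta=(1+\rho)g(1)\leq(1+\rho)V_T(1).
\end{equation}
The function $V$ may have jumps, but only upward ones.

\begin{lemma}\label{lemM}
The functions $V(r)+Lr$ and $\Q V(r)+Lr$ are nondecreasing.
\end{lemma}

The last lemma turns a loss per repair into a bound on the ratio.

\begin{lemma}\label{lemL}
Let $T$ be finite and $e\geq0$. Suppose that for each $r$ with $V(r)>\Q V(r)$ there is $y\in T$, $y>r$, such that $\Q V(y)-D(r,y)\geq V(r)-e$. Then
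\[
V(1)\leq(1+\rho e/K)\,V_T(1).
\]
\end{lemma}

\section{Maintenance on a uniform grid}

We call the cost \textit{affine} if $D(r,y)=K+c(y-r)$ for all $r<y$ and some $c\geq0$. This is the case when $C(r,\zeta)=K+c\zeta$.

Under an affine cost, any policy can be imitated with two systems. The first, at level $x$, receives only perfect repairs. The second, at level $z$, is never repaired. At each moment one of them, whose level is at least the level $r$ of the original system, is in operation and receives the shocks. The other is set aside. If all three start new, then $1+r-x-z$ is the performance bought by the original policy minus that bought for the first system. The imitation is affordable because this balance can be kept non-negative.

\begin{theorem}\label{spare}
Let the cost be affine. If $r,x,z\in(0,1]$ satisfy $r\leq\max\{x,z\}$ and $q:=1+r-x-z\geq0$, then
\begin{equation}\label{triple}
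V(r)\leq W(x)+U(z)+cq.
\end{equation}
In particular, $V(1)\leq W(1)+U(1)\leq2W(1)$.
\end{theorem}

\begin{proof}
Call such triples admissible, and let $\Delta$ be the supremum over them of $(V(r)-W(x)-U(z)-cq)^+$. We claim that every admissible triple satisfies
\begin{equation}\label{tripleQ}
\Q V(r)\leq W(x)+U(z)+cq+\beta\Delta.
\end{equation}
Suppose that $r\leq x$. On $\{S<r\}$ the triple $(r-S,x-S,z)$ is admissible, with the same $q$. As $g$ is nondecreasing and all terms are non-negative,
\[
\Q V(r)\leq\Q W(x)+\beta\big(U(z)+cq+\Delta\big),
\]
and \eqref{tripleQ} follows from $\Q W\leq W$. If $r\leq z$, use $(r-S,x,z-S)$ and $\Q U=U$.

Now let $y>r$. If $y\leq z$, apply \eqref{tripleQ} to $(y,x,z)$, whose balance is $q+y-r$. If $y>z$, apply it to $(y,1,z)$, whose balance is $y-z$, and use $W(1)\leq W(x)+K+c(1-x)$. In both cases
\[
\Q V(y)-K-c(y-r)\leq W(x)+U(z)+cq+\beta\Delta.
\]
By \eqref{bellman} we get $\Delta\leq\beta\Delta$, so $\Delta=0$.
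\end{proof}

This inequality is effective when the profit is small. When the profit is large, it is better to round every repair upward, since the surplus is recovered at the next repair. Together the two arguments give the exact ratio.

\begin{theorem}\label{affine}
If the cost is affine, then for all $\lambda,\delta>0$ and $m\geq1$,
\[
\Gamma_m=1+\frac{\lambda}{\lambda+\delta}\cdot\frac{c}{mK+c}.
\]
Moreover, $V-V_{T_m}\leq c/m$ on $(0,1]$ for all $F$ and $G$.
\end{theorem}

\begin{proof}
Put $h=1/m$, $T=T_m$ and $v=V_T(1)$. Note that $v\geq W(1)\geq U(1)$.

\textit{First bound.} For $y>r$, inequality \eqref{triple} at $(y,1,r)$ gives
\[
\Q V(y)-D(r,y)\leq U(r)+W(1)-K.
\]
Also $\Q V\leq U+\beta\sup(V-U)$. Hence $\sup(V-U)\leq(W(1)-K)^+$ by \eqref{bellman}. Since $V(1)=\Q V(1)$,
\begin{equation}\label{first}
V(1)-v\leq V(1)-U(1)\leq\beta(v-K)^+.
\end{equation}

\textit{Second bound.} Consider the pairs $(r,x)$ with $0<r\leq x\leq\min\{1,r+h\}$. Let $\Delta$ be the supremum over them of $(V(r)-V_T(x)-c(h-x+r))^+$. Fix a pair and a level $y\geq r$. Put $x'=x$ if $y\leq x$, and $x'=\lceil my\rceil/m$ otherwise. Then $x'\in T(x)$ and
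\[
c(h-x'+y)-D(r,y)\leq c(h-x+r)-D(x,x').
\]
On $\{S<y\}$, $(y-S,x'-S)$ is again one of our pairs, so
\[
\Q V(y)\leq\Q V_T(x')+c(h-x'+y)+\beta\Delta.
\]
Adding these inequalities and using \eqref{bellman} gives $\Delta\leq\beta\Delta$. Thus $\Delta=0$, and $x=r$ yields $V-V_T\leq ch$. It follows that $V(1)-v\leq\beta ch$. With \eqref{first},
\[
V(1)-v\leq\beta\min\{(v-K)^+,ch\}\leq\beta v\,\frac{ch}{K+ch}.
\]
For the last step use the first term if $v\leq K+ch$, and the second otherwise.

\textit{Sharpness.} Let $0<\eta<h/2$ and $\gamma=K+ch$. Take $S\equiv1-\eta^2$ and $g(r)=\gamma\min\{r/\eta,1\}$. Repairing from $\eta^2$ to $\eta$ after the first shock shows that
\[
V(1)\geq\gamma+\beta(ch-c\eta).
\]
At every level of $T(\eta^2)$ other than $1$, the next shock is fatal. Since $K+c\geq\gamma$,
\[
0\leq v-\gamma=\beta V_T(\eta^2)\leq\beta\max\{\gamma\eta,\ c\eta^2,\ v-\gamma+c\eta^2\}.
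\]
So $v\to\gamma$ as $\eta\to0$, and $\Gamma_m\geq1+\beta ch/\gamma$.
\end{proof}

\paragraph*{Remark} In the last example $V_T(\eta^2)\to0$, while $V(\eta^2)\geq c(h-\eta)$. For $c>0$ the ratio is therefore unbounded over damaged initial states. This is why we start from a new system.

\medskip
Suppose now that the marginal price of a repair depends on its size. The owner can then buy a little less when the price is high and make up for it after the next shock. A grid policy cannot afford to do so if the next grid level below $1$ is unsafe, and the missed savings accumulate over the whole horizon.

\begin{theorem}\label{nonaffine}
For every cost, $\Gamma_m\leq1+2L\rho/(Km)$. If $f$ is not an affine function on $(0,1]$, there is $k_1>0$, depending only on $C$, such that
\[
\Gamma_m\geq1+k_1\rho/m\qquad\text{for all }\rho\geq1,\ m\geq1.
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{lemD} and \ref{lemM}, rounding a level $y>r$ up to the grid lowers $\Q V(y)-D(r,y)$ by at most $2L/m$. Lemma \ref{lemL} gives the upper bound.

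\textit{The example.} As $f$ is Lipschitz and not affine, it is differentiable at two points $a_1,a_2\in(0,1)$ with $f'(a_1)-f'(a_2)=3\kappa>0$. Choose $x_0>0$ such that $2x_0<a_i<1-2x_0$ for $i=1,2$, and
\begin{equation}\label{slopes}
f(a_1)-f(a_1-x)\geq f(a_2+x)-f(a_2)+2\kappa x\qquad(0<x\leq x_0).
\end{equation}
Put $x=\min\{x_0,1/(2m)\}\geq x_0/m$, $b=1-2x$ and $p=\kappa/(4L)\leq1/6$. Let $S$ take the values $a_1,b,a_2$ with probabilities $p,p,1-2p$. Thus $2x\leq S\leq b$. Finally, let
\[
w=3\bar C/p,\qquad\gamma=(1-\beta)w+\beta\,\E f(S),\qquad g(r)=\gamma\min\{r/b,1\}.
\]

\textit{The grid earns at most $w$.} Let $T=T_m$. All its levels except $1$ lie in $(0,b]$. Let $\Delta\geq0$ be the least number such that $\Q V_T(1)\leq w+\Delta$ and $\Q V_T\leq w-\bar C+\Delta$ on $(0,b]$. By \eqref{bellman}, $V_T(r)\leq w+\Delta-D(r,1)$ for $r\leq b$. Hence
\[
\Q V_T(1)\leq\gamma+\beta\big(w+\Delta-\E f(S)\big)=w+\beta\Delta.
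\]
At a level $y\leq b$ the shock $b$ is fatal. Using $\beta\geq1/2$,
\[
\Q V_T(y)\leq\gamma+\beta(1-p)(w+\Delta)\leq w-\beta(pw-\bar C)+\beta\Delta\leq w-\bar C+\beta\Delta.
\]
So $\Delta=0$ and $V_T(1)\leq w$.

\textit{The optimum earns more.} Write $V(1)=w+X$, so that $V(1-a)\geq w+X-f(a)$ for $0<a<1$. No shock is fatal at level $1-x$. Therefore
\[
\Q V(1-x)\geq w+\beta X-\beta d_2,\qquad\text{where }d_2=\E[f(S+x)-f(S)].
\]
Here $d_2\leq f(a_2+x)-f(a_2)+4pLx$, and $4pL=\kappa$.

After a shock $a_1$ at level $1$, repairing only to $1-x$ saves $d_1=f(a_1)-D(1-a_1,1-x)\geq0$. Translating a chain of repairs downward does not raise its cost, so $d_1\geq f(a_1)-f(a_1-x)$. By \eqref{slopes}, $d_1-\beta d_2\geq\beta(d_1-d_2)\geq\beta\kappa x$. Consequently
\[
V(1-a_1)\geq w-f(a_1)+\beta(X+\kappa x).
\]
Substitute this in $V(1)=\gamma+\beta\,\E V(1-S)$, using perfect repair after the other two shocks. We obtain $X\geq\beta(1-p)X+p\beta^2(X+\kappa x)$, that is,
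\[
X\geq\frac{p\beta^2\kappa x}{(1-\beta)(1+p\beta)}\geq\frac{p\kappa x_0}{4}\cdot\frac{\rho}{m}.
\]
The claim follows with $k_1=p\kappa x_0/(4w)$.
\end{proof}

\paragraph*{Remark} If $C$ depends only on $\zeta$, then $D(r,y)=f(y-r)$ and $f(0+)=K$. Theorems \ref{affine} and \ref{nonaffine} then cover all cases. For such a cost and any fixed $m$, the ratio $\Gamma_m$ stays bounded as $\rho\to\infty$ if and only if the cost is affine.

\section{Optimal repair levels}

The grid loses at first order because it misses a particular good level. Levels adapted to $F$ and $G$ avoid this. Once the target is fixed, the profit of a repair depends on the starting level only through $C$. Smoothness of $C$ is therefore enough for a second-order bound, even if $V$ is discontinuous.

\begin{theorem}\label{upper}
If $C$ is twice continuously differentiable, there is $k_2$, depending only on $C$, such that $\Gamma_m^*\leq1+k_2\rho/m^2$ for all $\rho>0$ and $m\geq1$. If $C=K+c\zeta$, then $\Gamma_m^*=1$ for $m\geq4+4c/K$.
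\end{theorem}

\begin{proof}
Let $H$ bound the absolute value of the second derivative of $z\mapsto C(z,x-z)$, for all $x$. Put $\tilde V(z)=V(z)+Hz^2/2$ and $Z(z)=V(z)+Lz$. Fix an integer $n\geq1$ and $0<t<\min\{K/2,1/(4n^2)\}$.

Let $A=\{V>\Q V\}$. By \eqref{bellman}, for each $r\in A$ there are levels $r<x_r\leq y_r$ such that the function
\[
\phi_r(z)=\Q V(y_r)-D(x_r,y_r)-C(z,x_r-z)+Hz^2/2,\qquad0<z<x_r,
\]
satisfies $\phi_r(r)>\tilde V(r)-t$. This function is convex and lies below $\tilde V$. Its slope $s_r=\phi_r'(r)$ belongs to $[-L,L+H]$. Moreover,
\begin{equation}\label{climb}
V(x_r)\geq\Q V(y_r)-D(x_r,y_r)>V(r)+K/2.
\end{equation}
Give $r$ the label
\[
\big(\lfloor2Z(r)/K\rfloor,\ \lfloor n(r+s_r)\rfloor\big).
\]
The use of $r+s_r$ is Minty's parametrization \cite{Minty}. By \eqref{bellman} and Lemma \ref{lemM}, $V(1)-\bar C\leq Z\leq V(1)+L$. So the first entry takes at most $M_0=2+2(\bar C+L)/K$ values, and there are at most $Mn$ labels, where $M=M_0(3+2L+H)$. Choose a representative $r'$ of each label that occurs, and let $T$ consist of the levels $y_{r'}$.

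Let $r\in A$ have the label of $r'$. Then $|Z(r)-Z(r')|<K/2$. Since $Z$ is nondecreasing, \eqref{climb} shows that both $x_r$ and $x_{r'}$ exceed $\max\{r,r'\}$. By convexity,
\begin{align*}
\phi_{r'}(r)&\geq\tilde V(r')-t+s_{r'}(r-r')\\
&\geq\phi_r(r')-t+s_{r'}(r-r')\\
&\geq\tilde V(r)-2t-(s_r-s_{r'})(r-r').
\end{align*}
The last product is at most $(r+s_r-r'-s_{r'})^2/4\leq1/(4n^2)$. Hence $\Q V(y_{r'})-D(r,y_{r'})\geq V(r)-1/n^2$, and Lemma \ref{lemL} applies with $e=1/n^2$. For $m\geq M$ take $n=\lfloor m/M\rfloor\geq m/(2M)$. For $m<M$ use \eqref{trivial}.

If $C=K+c\zeta$, take $L=c$ and $H=0$. Then $s_r=c$ for all $r$, so the product vanishes and the second entry of the label is not needed. Thus at most $M_0=4+4c/K$ levels give $e=2t$, which is arbitrarily small.
\end{proof}

For the converse we need a condition under which the best target can move continuously with the state. Let $\omega=f(1)-f(0+)$.

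\begin{definition}\label{nondeg}
The cost is \textit{nondegenerate} if there is $r_0\in(0,1)$ such that $D$ coincides near $(r_0,1)$ with a twice continuously differentiable function, and
\[
D_{ry}(r_0,1)\neq0,\qquad0<D_y(r_0,1)-\omega<\inf f.
\]
\end{definition}

This includes every twice continuously differentiable cost $C=\varphi(\zeta)$ that is subadditive and not affine. Indeed, in that case $D(r,y)=\varphi(y-r)$, and $\varphi'$ takes values on both sides of its mean $\omega$. The open set $\{a\in(0,1):\omega<\varphi'(a)<\omega+K\}$ is thus neither empty nor all of $(0,1)$. By continuity, $\varphi'$ is not constant on any of its components. So the set contains a point $a$ with $\varphi''(a)\neq0$, and we take $r_0=1-a$.

\begin{theorem}\label{lower}
If the cost is nondegenerate, there is $k_3>0$, depending only on $C$, such that
\[
\Gamma_m^*\geq1+k_3\rho/m^2\qquad\text{for all }\rho\geq1,\ m\geq1.
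\]
A single uniform shock distribution serves for all such $\rho$ and $m$.
\end{theorem}

\begin{proof}
We prescribe the continuation value near level $1$ and recover the utility from it. Constants in $O(\eta)$ depend only on $C$.

\textit{Step 1: construction.} Let $\sigma=D_y(r_0,1)\in[0,L]$. Fix $\Lambda$ such that $\Lambda\geq4L+2+|D_{yy}|$ near $(r_0,1)$. For small $\eta\leq1/8$ put
\[
b=1-\eta,\quad Y=[b,1],\quad y_0=1-\eta/2,\quad\ell=1-3\eta,\quad N=1+L+\bar C/\eta.
\]
Let $S$ be uniform on $[2\eta,b]$, an interval of length $\ell$. Define
\[
P(y)=\begin{cases}D_y(r_0,y_0)(y-y_0)-\Lambda(y-y_0)^2/2,&y\in Y,\\
P(b)-N(b-y),&y<b,\end{cases}
\]
and
\[
u(r)=\max_{y\in Y}\{P(y)-D(r,y)\},\qquad0\leq r\leq1-2\eta.
\]
By Lemma \ref{lemD}, $u$ is $L$-Lipschitz and $u(r)=-f(1-r)+O(\eta)$. For $y\in Y$ let
\[
\bar u(y)=\E u(y-S)=\frac1\ell\int_{y-b}^{y-2\eta}u(r)\,dr.
\]
Then $\bar u'(y)=(u(y-2\eta)-u(y-b))/\ell$ is $4L$-Lipschitz and equals $\omega+O(\eta)$. For a constant $B\geq L$ to be chosen, set
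\begin{equation}\label{design}
g(y)=(1-\beta)B+P(y)-\beta\bar u(y)\quad(y\in Y),
\end{equation}
and $g(y)=g(b)y/b$ for $y<b$. On $Y$ the function $g$ is concave, and
\begin{align*}
g'&=(1-\beta)\sigma+\beta(\sigma-\omega)+O(\eta),\\
g&\geq(1-\beta)\sigma+\beta\inf f-O(\eta).
\end{align*}
Recall that $\beta\geq1/2$. By Definition \ref{nondeg} there is $\eta_0$, depending only on $C$, such that $0<g'<g$ on $Y$ whenever $\eta\leq\eta_0$. In particular $g(b)/b>g'(b+)$, so $G=(\lambda+\delta)g$ is a utility.

Levels below $b$ are worse than $b$. Precisely, for $r\leq1-2\eta$ and $r\leq y<b$,
\begin{equation}\label{below}
P(y)-D(r,y)\leq P(b)-D(r,b)-(b-y).
\end{equation}
This follows from $N\geq1+L$ if $y>r$, and from $(N-1)(b-r)\geq\bar C$ if $y=r$. For a finite set $T$, the function
\[
d_T(r)=\min\Big\{1,\ u(r)-\max_{y\in T(r)}\{P(y)-D(r,y)\}\Big\}
\]
is therefore non-negative on $(0,1-2\eta]$.

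\textit{Step 2: accumulation of the loss.} Put $B_0=L+2N+1+\max|u|$ and $B_1=B_0+P(1)$. Given $\varepsilon>0$, take $B=B_0+\rho\varepsilon$. We show that, for every finite $T$,
\begin{equation}\label{transfer}
\int_\eta^{1-3\eta}d_T(r)\,dr\geq\varepsilon
\quad\Longrightarrow\quad
V_T(1)\leq B_1\ \text{ and }\ V(1)\geq B_1+\rho\varepsilon.
\end{equation}

Let $X_0=\inf_Y(\Q V-P)$. By \eqref{bellman}, $V\geq X_0+u$ on $(0,1-2\eta]$. A system in $Y$ survives the next shock almost surely, so \eqref{design} gives $X_0\geq(1-\beta)B+\beta X_0$. Hence $V(1)\geq B+P(1)=B_1+\rho\varepsilon$.

Next let $X=\sup_{(0,1]}(\Q V_T-P)$, and suppose that $X>B_0$. On $(0,1-2\eta]$ we have $V_T\leq\psi$, where $\psi=X+u-d_T\geq2N$. For $y\in Y$, the interval $[y-b,y-2\eta]$ contains $[\eta,1-3\eta]$. Since $(1-\beta)\rho=\beta$,
\begin{equation}\label{safe}
\Q V_T(y)\leq g(y)+\frac\beta\ell\int_{y-b}^{y-2\eta}\psi
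\leq P(y)+(1-\beta)B_0+\beta X.
\end{equation}
For $y<b$,
\[
\Q V_T(y)\leq g(b)+\frac\beta\ell\int_0^{(y-2\eta)^+}\psi.
\]
Compared with the middle term of \eqref{safe} at $b$, this omits an interval of length $\min\{b-y,\ell\}\geq\ell(b-y)$. It is therefore smaller by at least $2\beta N(b-y)\geq P(b)-P(y)$. So $\Q V_T-P\leq(1-\beta)B_0+\beta X$ on all of $(0,1]$, contradicting $X>B_0$. Thus $X\leq B_0$, and \eqref{transfer} is proved.

\textit{Step 3: every set of $m$ levels has a loss.} Fix a sufficiently small $\eta$. For $r$ near $r_0$, the function $P-D(r,\cdot)$ has second derivative at most $-2$ on $Y$. Call its maximizer $y^*(r)$. We have $y^*(r_0)=y_0$, and the implicit function theorem gives
\[
(y^*)'(r_0)=-\frac{D_{ry}(r_0,y_0)}{\Lambda+D_{yy}(r_0,y_0)}\neq0.
\]
Choose an interval $I\subset[\eta,1-3\eta]$ around $r_0$ on which $y^*$ is interior to $Y$ and continuously differentiable, with $|(y^*)'|\geq\mu>0$. For $r\in I$ and $y\in Y$,
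\[
P(y)-D(r,y)\leq u(r)-(y-y^*(r))^2.
\]
With \eqref{below}, this gives $d_T(r)\geq\operatorname{dist}(y^*(r),T\cup\{b\})^2$ on $I$. If $|T|\leq m$, the distance is less than $\mu|I|/(4(m+1))$ on at most half of $I$. Consequently
\[
\int_Id_T(r)\,dr\geq\varepsilon:=\frac{\mu^2|I|^3}{128\,m^2}.
\]
This $\varepsilon$, and with it the utility, is the same for all such $T$. By \eqref{transfer}, the theorem holds with $k_3=\mu^2|I|^3/(128B_1)$.
\end{proof}

\section{Illustrative example}

Consider the cost
\[
C(r,\zeta)=r+\zeta^2+K,
\]
which is used in \cite{JS} with $K=0.1$. We allow any $K>0$. Suppose that a repair of size $\zeta\leq1/2$ is split into steps $\zeta_i$, with partial sums $s_i$. The quadratic term falls by $2\sum_is_{i-1}\zeta_i\leq\sum_is_{i-1}$, while the first term rises by at least $\sum_is_{i-1}$. Hence
\[
D(r,y)=r+(y-r)^2+K\qquad(0<y-r\leq1/2),
\]
and $f$ is not affine.

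The last step of any perfect repair costs $1-\zeta+\zeta^2+K\geq3/4+K$, where $\zeta$ is its size. Also $f(1)\leq1+K=f(0+)$. Thus $\inf f\geq3/4+K$ and $-1/4\leq\omega\leq0$. At $(r_0,1)=(7/8,1)$ we have $D_{ry}=-2$ and $D_y-\omega\in[1/4,1/2]$, so the cost is nondegenerate. Theorems \ref{nonaffine}, \ref{upper} and \ref{lower} give
\[
\Gamma_m=1+\Theta(\rho/m),\qquad\Gamma_m^*=1+\Theta(\rho/m^2)\qquad(\rho\geq1,\ m\geq1),
\]
with constants depending only on $K$. To guarantee a ratio $1+\epsilon$, where $0<\epsilon\leq1$, the uniform grid therefore needs $\Theta(\rho/\epsilon)$ levels. The best choice needs $\Theta(\sqrt{\rho/\epsilon})$.

For this cost the grid loses order $\rho/m$ even when the shocks have a bounded density. Use Steps 1 and 2 of the last proof. For $r\in[1/2,5/8]$ and $y\in Y$ we have $D_y\geq3/4-2\eta$ and $P'=1/4+O(\eta)$. After reducing $\eta_0$, the slope of $P-D(r,\cdot)$ on $Y$ is at most $-1/4$. By \eqref{below}, every choice $y\geq r$ then falls short of $u(r)$ by at least $|y-b|/4$. Choose $\eta\in[\eta_0/2,\eta_0]$ so that $b$ is at distance at least $\eta_0/(4m)$ from $T_m$. Then \eqref{transfer} applies with $\varepsilon=\eta_0/(128m)$, and $B_1$ is bounded over this range of $\eta$.

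\section{Summary and conclusions}

The number of repair levels needed for a new system in the compound Poisson model is governed by the shape of the cost. For affine costs the worst-case loss of the uniform grid is given by an exact formula and is bounded in the horizon. Choosing the extent of repairs can then at most double the profit of perfect repair. If the cheapest perfect repair is not affine in its size, the grid must be refined in proportion to $\lambda/\delta$. For smooth nondegenerate costs, including that of \cite{JS}, adapted levels reduce the required number to the order of its square root, and no further.

These are worst-case statements. For large $\lambda/\delta$, the examples in Theorems \ref{nonaffine} and \ref{lower} are systems whose utility only narrowly exceeds the cost of maintenance. The results also concern the restriction on repair levels alone. A numerical scheme that rounds the shocks incurs an additional error, which is not estimated here.

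\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lemD}]
Let $r<x<y$. Stopping a chain of repairs at $x$ gives $D(r,x)\leq D(r,y)$. Lengthening the last step gives $D(r,y)\leq D(r,x)+L(y-x)$. Starting the first step at $r$ instead of $x$ gives $D(r,y)\leq D(x,y)+L(x-r)$, since $C$ is nondecreasing in its first variable.

Finally, a chain from $r$ to $y$ has a step from some $z\leq x$ to some $z'>x$. Delete the earlier steps and start this one at $x$. Since $C(x,z'-x)\leq C(z,z'-z)+L(x-z)$, we get $D(x,y)\leq D(r,y)+L(x-r)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemB}]
Let $v$ be bounded and Borel. For each $y$, the function of $r$ equal to $\Q v(y)-D(r,y)$ on $(0,y)$ and to $-\infty$ elsewhere is lower semicontinuous. The supremum over $y\in T$ is therefore Borel, and it equals the supremum over a countable subset of $T$. So the right side of \eqref{bellman} defines a $\beta$-contraction on bounded Borel functions. It preserves non-negativity. Let $v\geq0$ now be its fixed point, extended by $0$ to $r\leq0$.

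The inequality $v\geq\Q v$ reads
\[
\delta v(r)-\lambda\big(\E v(r-S)-v(r)\big)\geq G(r).
\]
For $y\in T$ with $y>r$ we have $T(y)\subseteq T(r)$, so the triangle inequality gives $v(y)-v(r)\leq D(r,y)$. At an intervention instant of a $T$-policy, $v$ therefore rises by no more than the amount paid. Apply Dynkin's formula between these instants, as in the uniqueness proof of \cite{JS}. It shows that the expected profit up to time $t$ is at most $v(r)$. Letting $t\to\infty$ gives $V_T\leq v$.

Conversely, let $\epsilon>0$. Chains with rational intermediate levels approximate $D$. Among countably many chains and the option of doing nothing, we can thus choose, as a Borel function of $r$, one that attains the supremum defining $v(r)$ within $\epsilon$. Apply this rule at time $0$ and after each shock. The wait for a shock has expected discounted length $1/(\lambda+\delta)$ and expected discount factor $\beta$. Iterating shows that the policy earns at least $v-\epsilon/(1-\beta)$.
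\end{proof}

\begin{proof}[Proof of Lemma \ref{lemM}]
Let $\Delta=\sup_{r\leq x}\{V(r)-V(x)-L(x-r)\}\geq0$. Since $g$ is nondecreasing and $V\geq0$,
\begin{equation}\label{monoQ}
\Q V(y)\leq\Q V(x)+L(x-y)+\beta\Delta\qquad(y\leq x).
\end{equation}
Fix $r\leq x$ and $y\geq r$. If $y<x$, then \eqref{monoQ} gives
\[
\Q V(y)-D(r,y)\leq V(x)+L(x-r)+\beta\Delta.
\]
If $y\geq x$, the same bound follows from $D(x,y)\leq D(r,y)+L(x-r)$. Hence $\Delta\leq\beta\Delta$ by \eqref{bellman}. So $\Delta=0$, and \eqref{monoQ} gives the claim for $\Q V$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemL}]
Let $\theta=e/K$. By \eqref{trivial} we may assume that $\theta<1$. We mix $V_T$ with a constant, a standard device that appears, for example, in \cite[Proposition 4.5]{Junca}:
\[
v=(1-\theta)V_T+\theta\,G(1)/\delta.
\]
Then $\Q v\leq v$. For $y\in T$ with $y>r$ we have $e\leq\theta D(r,y)$, and so
\[
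\Q v(y)-D(r,y)+e\leq v(y)-(1-\theta)D(r,y)\leq v(r).
\]
With $\Delta=\sup(V-v)^+$, the hypothesis now gives $V\leq v+\beta\Delta$. Hence $\Delta=0$. By \eqref{trivial}, $V(1)\leq v(1)\leq(1+\theta\rho)V_T(1)$.
\end{proof}

\end{document}
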